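\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{\Large An extragradient-bracketing method without a trace bound\\
for doubly nonnegative relaxations}
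\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how many eigenvalue decompositions are needed to bracket the optimal value of a doubly nonnegative (DNN) relaxation. The Newton-bracketing method of Kim, Kojima and Toh certifies its lower bounds through a bound on the trace of the matrix variable, which grows with the dimension. We propose an extragradient-bracketing method for semidefinite programs with linear inequalities that have an optimal solution with diagonal entries at most $1$. Up to logarithmic factors, its bracket shrinks like $1/K$ in $K$ iterations. The constant depends on the objective and on a bound for the $\ell_1$ norm of the optimal multipliers, but not on a trace bound. For unconstrained binary quadratic problems, and for quadratic semi-assignment problems with a fixed number of labels, $O(\epsilon^{-1}\log n\,\log(n/\epsilon))$ exact eigenvalue decompositions of order $n$ bracket the DNN bound to within $\epsilon$ times the range of the objective. Conversely, for four labels, every deterministic method built from matrix-algebra and entrywise operations on the data needs $\Omega(1/\epsilon)$ rounds of such operations in the worst case.
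\end{abstract}

\noindent
{\bf Key words.} Doubly nonnegative relaxations, binary quadratic optimization, valid bounds, extragradient methods, iteration complexity.

\medskip\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C25, 90C60.

\section{Introduction}

Doubly nonnegative (DNN) relaxations give strong bounds for quadratic optimization problems (QOPs) in binary variables, including max-cut and assignment problems. They arise from Burer's completely positive reformulation \cite{Burer} when the matrix variable is only required to be positive semidefinite and entrywise nonnegative. A relaxation of order $n$ has about $n^2/2$ linear inequalities. Large instances are therefore usually solved by methods that alternate eigenvalue decompositions with entrywise operations.

One such line of work consists of the Lagrangian-DNN relaxation \cite{KKT2016}, the bisection-projection method \cite{AKKT,BBCPOP}, and the Newton-bracketing and secant-bracketing methods of Kim, Kojima and Toh \cite{KKT}. These methods locate the largest zero of a convex function of one variable. Each function value is computed by an accelerated proximal gradient (APG) method, at the cost of an eigenvalue decomposition per inner iteration. The theory in \cite{KKT} concerns the outer iterations, whereas the reported running times are governed by thousands of inner iterations, and that paper closes by asking for better efficiency. We address the underlying question: how many eigenvalue decompositions does a valid bracket of a given width require?

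The obstacle to a good answer is the trace of the matrix variable. The valid lower bound of \cite{AKKT,KKT} multiplies an eigenvalue residual by a bound $\rho$ on this trace, and $\rho$ is of order $n$ for binary QOPs. The same factor appears in the standard analysis of first order methods. Suppose that there are $m$ normalized inequalities, and that $\gamma$ bounds the $\ell_1$ norm of their optimal multipliers. Then $K$ iterations of the mirror-prox or smoothing method \cite{Nemirovski,Nesterov} leave a gap of order $\rho\gamma\sqrt{\log n\log m}/K$.

Our main purpose is to remove the factor $\rho$ while keeping the rate $1/K$. We assume that some optimal solution has diagonal entries at most $1$, as holds when the variables are binary. Let $C$ be the objective matrix, and let $D$ be a diagonal matrix with $-D\preceq C\preceq D$. The proposed method uses two eigenvalue decompositions per iteration and has no inner loop. It returns valid bounds with
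\[
\ub-\lb=O\!\left(\frac{(\tr D+\gamma\log(2mK))\log n}{K}\right)
\]
(Theorem~\ref{th:main}).

We apply this result to quadratic semi-assignment problems, in which each item receives one of $q$ labels. The case $q=2$ is the unconstrained binary QOP, in the formulation with slack variables used in \cite[Section 6.1]{KKT}. Let $\Delta$ be the difference between the largest and smallest objective values of the combinatorial problem. For fixed $q$, both $\tr D$ and $\gamma$ can be taken to be $O(\Delta)$. Hence
\[
O\bigl(\epsilon^{-1}\log n\,\log(n/\epsilon)\bigr)
\]
eigenvalue decompositions give a bracket of width $\epsilon\Delta$ (Theorem~\ref{th:qsap}). No assumption is made on the signs, sparsity or scaling of the coefficients. For $q=2$, all triangle inequalities may be added to the relaxation.

We also prove a converse for deterministic methods that act on the data through matrix algebra and entrywise functions. This class, defined in Section 6.1, contains the methods of \cite{AKKT,KKT} and ours. For $q=4$, every method in the class needs $\Omega(1/\epsilon)$ rounds on instances with $O(1/\epsilon)$ variables (Theorem~\ref{th:lower}). Our method is thus optimal in the class for $q=4$, up to logarithmic factors. For $q=2$ we obtain the weaker bound $\Omega(\epsilon^{-1/2})$.

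The closest earlier algorithm is Sherman's area convexity method \cite{Sherman}, which removes the corresponding dimension factor for linear programs over a box. We take from it the idea of weighting each coordinate by the current multipliers of the constraints in which it occurs. In the semidefinite case the box becomes $\{Z\succeq O: Z_{ii}\le 1\}$, and the proximal step over this set is itself a nonlinear semidefinite program. The main difficulty is to avoid that step. Jambulapati and Tian \cite{JT} give a different matrix extension, in which the matrix has fixed trace and the multipliers lie in a known box. Multiplicative weights and mirror descent methods avoid polynomial dimension factors for diagonal constraints \cite{AK,LP} and for basic relaxations of constraint satisfaction problems \cite{Steurer}. Their iteration counts involve higher powers of $1/\epsilon$, and their errors are measured against the total absolute weight of the coefficients, which can be of order $\sqrt n\,\Delta$. We know of no earlier bound for DNN relaxations of binary QOPs that is both polylogarithmic in $n$ and nearly linear in $1/\epsilon$.

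Several other ingredients have precedents. The predictor-corrector step is that of extragradient methods \cite{Nemirovski}, potentials built from powers of a resolvent appear in \cite{ALO}, and large gradient coordinates are truncated in \cite{AO}. Our hard instances use the gadgets of Cai, F\"urer and Immerman \cite{CFI}. A round in our model is essentially a step of the walk refinement of Lichter, Ponomarenko and Schweitzer \cite{LPS}, who proved that this refinement can need linearly many steps. Qian and Morris \cite{QM} related such refinements to a first order semidefinite solver. What we add is a pair of instances that stay indistinguishable for linearly many rounds although their DNN bounds differ by an absolute constant.

Section 2 introduces the problem and a potential function. The method and its convergence theorem are in Section 3, and the matrix $D$ is computed in Section 4. Section 5 applies these results to DNN relaxations, Section 6 proves the lower bounds, and Section 7 concludes. All computations are assumed to be exact.

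\section{Preliminaries}

\subsection{A conic optimization problem with bounded diagonal}

Let $n\ge2$. We write $\Sym^n$ for the space of symmetric matrices with the trace inner product, $\Sym^n_+$ for the positive semidefinite cone, $\one$ for the vector of ones, and $J=\one\one^T$. The spectral norm is $\|M\|$ and the Schatten $p$-norm is $\|M\|_p$. The matrix $|M|$ is the entrywise absolute value, and $\row(M)=|M|\one$. Inequalities between vectors are entrywise. Unless a parameter is said to be fixed, the constants in $O(\cdot)$ are absolute.

For $C,A_1,\dots,A_m\in\Sym^n$, we consider the conic optimization problem (COP)
\begin{equation}\label{eq:COP}
\varphi^*=\min\bigl\{\ip{C}{Z}: Z\in\Sym^n_+,\ \ip{A_t}{Z}\le c_t\ (t=1,\dots,m)\bigr\}
\end{equation}
under the following conditions.
\begin{description}
\item[Condition (I)] COP \eqref{eq:COP} has an optimal solution $Z^*$ with $Z^*_{ii}\le1$ for every $i$.
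\item[Condition (II)] For each $t$, we have $|c_t|\le1$, and a vector $a_t$ with $\row(A_t)\le a_t$ and $\one^Ta_t\le1$ is given.
\item[Condition (III)] A diagonal matrix $D$ with $-D\preceq C\preceq D$ is given.
\end{description}
Condition (II) is obtained by scaling the inequalities, and $D=\Diag(\row(C))$ always satisfies Condition (III). Thus \eqref{eq:COP} includes the simple COP of \cite{KKT} whenever its second cone is polyhedral and Condition (I) holds.

Let $\nu(Z)=\max\{0,\max_t(\ip{A_t}{Z}-c_t)\}$. We call $\gamma>0$ an \emph{exact penalty parameter} if
\begin{equation}\label{eq:penalty}
\ip{C}{Z}+\gamma\nu(Z)\ge\varphi^*\quad\text{for every }Z\in\Sym^n_+ .
\end{equation}
If $y\ge0$ satisfies $C+\sum_ty_tA_t\succeq O$ and $-c^Ty=\varphi^*$, then every positive $\gamma\ge\one^Ty$ has this property.

\subsection{Matrix inequalities}

Besides H\"older's inequality for Schatten norms, we use the Lieb--Thirring inequality \cite[Chapter IX]{Bhatia}: for $R,T\succeq O$ and every positive integer $p$,
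\begin{equation}\label{eq:LT}
\tr(T^{1/2}RT^{1/2})^p=\tr(R^{1/2}TR^{1/2})^p\le\tr(R^pT^p).
\end{equation}
Let $\|C\|_{\infty\to1}=\max\{y^TCz: y,z\in[-1,1]^n\}$. Grothendieck's inequality, whose constant is less than $2$ \cite{Krivine}, states that
\begin{equation}\label{eq:Groth}
\sum_{i,j}C_{ij}\,y_i^Tz_j\le2\|C\|_{\infty\to1}
\end{equation}
for all vectors $y_i,z_j$ of Euclidean length at most $1$.

\subsection{A potential function}

Fix an integer $p\ge\log_2n$. A \emph{state} is a triple $\xi=(N,s,d)$ with $N\succ O$, $s\in\Real^m$ and $0<d\in\Real^n$. In the method, $N$ accumulates dual slack matrices and $s$ accumulates constraint residuals. Define
\[
v_t=\exp(s_t),\qquad b=d+\sum_tv_ta_t,\qquad B=\Diag(b),\qquad R=B^{1/2}N^{-1}B^{1/2},
\]
\[
\Phi(N,b)=\frac1p\tr R^p,\qquad \Psi(\xi)=\Phi(N,b)+\sum_tv_t ,
\]
and
\begin{equation}\label{eq:Xw}
X=B^{-1/2}R^{p+1}B^{-1/2},\qquad x_i=(R^p)_{ii}/b_i,\qquad w_t=v_t(1+a_t^Tx).
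\end{equation}
Differentiating $\tr(BN^{-1})^p$ gives $\nabla_N\Phi=-X$ and $\nabla_b\Phi=x$. Hence the gradient of $\Psi$ with respect to $(N,s)$ is $(-X,w)$. Since $NX=B^{1/2}R^pB^{-1/2}$, we also have
\begin{equation}\label{eq:NX}
(NX)_{ii}=b_ix_i .
\end{equation}

\begin{lemma}\label{le:convex}
The function $\Phi$ is jointly convex in $N$ and $(\log b_1,\dots,\log b_n)$. For fixed $d$, the function $\Psi$ is convex in $(N,s)$.
\end{lemma}

\begin{proof}
Take two pairs $(N_1,B_1)$ and $(N_2,B_2)$, with corresponding matrices $R_1$ and $R_2$. Let $N=(N_1+N_2)/2$ and $B=B_1^{1/2}B_2^{1/2}$. Then
\[
NN_2^{-1}N-N_1=\tfrac14(N_1-N_2)N_2^{-1}(N_1-N_2)\succeq O,
\]
so $W=N_1^{1/2}N^{-1}N_2^{1/2}$ satisfies $WW^T\preceq I$. By H\"older's inequality,
\[
\tr(BN^{-1})^p=\tr\bigl(B_1^{1/2}N_1^{-1/2}\,W\,N_2^{-1/2}B_2^{1/2}\bigr)^p
\le(\tr R_1^p\,\tr R_2^p)^{1/2}\le\tfrac12(\tr R_1^p+\tr R_2^p).
\]
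Midpoint convexity and continuity give the first assertion. The second follows because $\Phi$ increases with $b$ and each $\log b_i$ is convex in $s$.
\end{proof}

We call a state \emph{regular} if $R\preceq2I$ and $d\ge\one/n$. For $U\in\Sym^n$, let $\|U\|_\xi^2=\tr(XUB^{-1}U)$. This is the square of a norm.

\begin{lemma}\label{le:smooth}
Let $\xi$ be regular. Suppose that $\pm U\preceq B/(8p)$, $\|\sigma\|_\infty\le1/(8p)$ and $0\le\delta\le b/(8p)$. Then $N+U\succ O$ and
\[
\Psi(N+U,s+\sigma,d+\delta)\le\Psi(\xi)-\ip XU+w^T\sigma+O(x^T\delta)
+O(p)\Bigl(\|U\|_\xi^2+\sum_tw_t\sigma_t^2\Bigr).
\]
\end{lemma}

\begin{proof}
Since $N\succeq B/2$, both $N+U$ and $N+2U$ are positive definite. The new value of $b_i$ is $b_i(1+u_i)$, where
\[
b_iu_i=\delta_i+\sum_tv_ta_{ti}(\exp(\sigma_t)-1),\qquad |u_i|\le 3/(8p).
\]
Let $\tilde b_i=b_i(1+u_i)^2$. By Lemma~\ref{le:convex}, the new value of $\Phi$ is at most the average of $\Phi(N+2U,b)$ and $\Phi(N,\tilde b)$.

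Let $E=R^{1/2}B^{-1/2}UB^{-1/2}R^{1/2}$, so that $\|2E\|\le1/(2p)$. Replacing $N$ by $N+2U$ replaces $R$ by $R^{1/2}(I+2E)^{-1}R^{1/2}$. We have $(I+2E)^{-p}\preceq I-2pE+O(p^2)E^2$, $\tr(R^pE)=\ip XU$ and $\tr(R^pE^2)\le2\|U\|_\xi^2$. Hence \eqref{eq:LT} gives
\[
\Phi(N+2U,b)\le\Phi(N,b)-2\ip XU+O(p)\|U\|_\xi^2 .
\]
In the same way, \eqref{eq:LT} and $(1+u_i)^{2p}\le1+2pu_i+4p^2u_i^2$ give
\[
\Phi(N,\tilde b)\le\Phi(N,b)+2\sum_ix_ib_iu_i+4p\sum_ix_ib_iu_i^2 .
\]
The sum of $\sum_ix_ib_iu_i$ and the change in $\sum_tv_t$ equals $x^T\delta+\sum_tw_t(\exp(\sigma_t)-1)$, which is at most $x^T\delta+w^T\sigma+\sum_tw_t\sigma_t^2$. Finally, the Cauchy--Schwarz inequality gives $b_iu_i^2\le\delta_i/(4p)+8\sum_tv_ta_{ti}\sigma_t^2$. These estimates prove the lemma.
\end{proof}

\section{The extragradient-bracketing method}

The method is motivated by the flow
\[
\dot N=C+\sum_tw_tA_t,\qquad \dot s_t=\ip{A_t}{X}-c_t ,
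\]
along which $\dot\Psi=-(\ip CX+c^Tw)$. The potential thus decreases at a rate equal to the difference between the primal and dual objective values. We cannot follow this flow with long steps, because some diagonal entries of $X$ may be large. We therefore delete the corresponding rows and columns, and increase $N$ at those diagonal positions. For a state $\xi$, define
\[
\HH=\{i:x_i>6\},\qquad h=\sum_{i\in\HH}b_ix_i .
\]
With $P$ the diagonal projection onto the coordinates in $\HH$, let
\begin{equation}\label{eq:hat}
\hX=(I-P)X(I-P),\qquad \hw_t=v_t\Bigl(1+\sum_{i\notin\HH}a_{ti}x_i\Bigr),\qquad \Lambda=\mu PB .
\end{equation}
Here $\mu$ is a large absolute constant. One eigenvalue decomposition of $B^{-1/2}NB^{-1/2}$ yields all these quantities. Those belonging to states $\xi'$ and $\xi''$ are marked with primes.

\begin{algorithm}[The extragradient-bracketing method]\label{alg}
The input is COP \eqref{eq:COP}, a number $\gamma>0$ and an integer $K\ge1$.
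\begin{description}
\item[Step 0:] Divide $C$, $D$ and $\gamma$ by $S=\tr D+\gamma(2+\log(mK))$. Let $p=\lceil\mu+\log_2n\rceil$, $\alpha=1/(\mu^2p)$ and $\tau_j=\mu+j\alpha$ for $j\ge0$. Set $k=0$, $\beta=5\mu$, and $\xi=(N,s,d)$ with
\[
s=-(\log m)\one,\qquad d=D\one+\frac{\one}{n}+\frac1m\sum_ta_t,\qquad N=\mu C+(\mu+4)\Diag(d).
\]
\item[Step 1:] (Predictor) Define $\xi'$ by $d'=d$ and
\[
N'=N+\alpha\Bigl(C+\sum_t\hw_tA_t\Bigr),\qquad s'_t=s_t+\alpha(\ip{A_t}{\hX}-c_t).
\]
\item[Step 2:] (Corrector) Define $\xi''$ by $d''=d+(\alpha/\tau_{k+1})(\Lambda+\Lambda')\one$ and
\[
N''=N+\alpha\Bigl(C+\sum_t\hw'_tA_t+\Lambda+\Lambda'\Bigr),\qquad s''_t=s_t+\alpha(\ip{A_t}{\hX'}-c_t).
\]
\item[Step 3:] (Transfer of weight to $d$) Define $\xi^+$ by $N^+=N''$ and
\[
s^+_t=s''_t+\log(\tau_k/\tau_{k+1}),\qquad d^+=d''+(\alpha/\tau_{k+1})\sum_tv''_ta_t .
\]
\item[Step 4:] (Bounds) Add $\alpha(c^T\hw'+\tr(\Lambda+\Lambda'))$ to $\beta$. Replace $\xi$ by $\xi^+$ and $k$ by $k+1$. Let $\bar Z$ be the average of the $k$ matrices $\hX'$ generated so far, and let
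\[
\lb=-\beta/(k\alpha),\qquad \ub=\ip C{\bar Z}+\gamma\nu(\bar Z).
\]
\item[Step 5:] If $k=K$ or $\ub\le\lb$, multiply $\lb$ and $\ub$ by $S$, output them with $\bar Z$, and stop. Otherwise go to Step 1.
\end{description}
\end{algorithm}

\begin{theorem}\label{th:main}
There is an absolute constant $\mu$ such that, under Conditions (I)--(III), Algorithm~\ref{alg} is well defined and its output has the following properties.
\begin{description}
\item[(i)] $\bar Z\succeq O$ and $\lb\le\varphi^*$. If $\gamma$ is an exact penalty parameter, then $\varphi^*\le\ub$.
\item[(ii)] $\displaystyle \ub-\lb\le\frac{6\mu^3pS}{K}=O\!\left(\frac{(\tr D+\gamma\log(2mK))\log n}{K}\right).$
\end{description}
\end{theorem}

The proof needs two lemmas. In the rest of this section the data are scaled as in Step 0, and the constants in $O(\cdot)$ do not depend on $\mu$. The first lemma bounds the effect of the deletion in \eqref{eq:hat} by $O(h)$, and shows that $\Lambda$ gains a multiple of $\mu h$.

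\begin{lemma}\label{le:basic}
Let $\xi$ be regular.
\begin{description}
\item[(i)] $X_{ii}\le2x_i$, $|\hX_{ij}|\le12$, $v_t\le\hw_t\le7v_t$, $\hw_t\le w_t$ and $\sum_t(w_t-\hw_t)\le h$.
\item[(ii)] $\ip X\Lambda\ge\tr\Lambda+\mu h/4$.
\item[(iii)] If $M\in\Sym^n$ and $\row(M)\le b$, then $\ip{|M|}{|X-\hX|}\le4h$. In particular, $\sum_tv_t|\ip{A_t}{X-\hX}|\le4h$.
\item[(iv)] For $\theta\in\Real^m$, the matrix $U=\sum_tv_t\theta_tA_t$ satisfies $\pm U\preceq\|\theta\|_\infty B$ and
\[
\tfrac12\|U\|_\xi^2\le\sum_tw_t\theta_t^2\le7\sum_tv_t\theta_t^2+\|\theta\|_\infty^2h .
\]
\end{description}
\end{lemma}

\begin{proof}
Assertion (i) follows from $R^{p+1}\preceq2R^p$, Condition (II) and $\sum_tv_ta_t\le b$.

For (ii), the inequality $R^p\preceq2R^{p+1}+2^{-p}I$ and $b_i\ge1/n\ge2^{-p}$ give $x_i\le2X_{ii}+1$. For $i\in\HH$ this implies $X_{ii}-1\ge(x_i-3)/2\ge x_i/4$. Multiply by $\mu b_i$ and sum over $\HH$.

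For (iii), the entry $(X-\hX)_{ij}$ vanishes unless $i$ or $j$ lies in $\HH$. In that case $|X_{ij}|\le2\max\{x_i,x_j\}\le2P_{ii}x_i+2P_{jj}x_j$. Summing against $|M_{ij}|$ gives the bound. The special case is $M=\sum_tv_t|A_t|$.

The first claim in (iv) holds by diagonal dominance. Write $X$ as the Gram matrix of vectors $y_j$. Since $\sum_{t,j}v_t|A_t|_{ij}\le b_i$, the Cauchy--Schwarz inequality gives
\[
\|U\|_\xi^2=\sum_i\frac1{b_i}\Bigl\|\sum_jU_{ij}y_j\Bigr\|^2
\le\sum_{i,j,t}v_t\theta_t^2|A_t|_{ij}X_{jj}\le2\sum_tv_t\theta_t^2\,a_t^Tx\le2\sum_tw_t\theta_t^2 .
\]
The last claim follows from (i).
\end{proof}

Assertion (iii) does not apply directly to $C$, whose absolute row sums may be much larger than $b$. The updates of $d$ serve to maintain
\begin{equation}\label{eq:inv}
N\succ O,\qquad d\ge D\one+\one/n,\qquad \row(N-\tau_kC)\le14\tau_kd .
\end{equation}
Together with \eqref{eq:NX}, this controls the effect of the deletion on the objective.

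\begin{lemma}\label{le:step}
The following holds if $\mu$ is a sufficiently large absolute constant. Suppose that $\xi$ satisfies \eqref{eq:inv} and $\Psi(\xi)\le12\mu$. Then Steps 1--3 are well defined, $\xi^+$ satisfies \eqref{eq:inv} with $k+1$ in place of $k$, and
\begin{equation}\label{eq:step}
\Psi(\xi^+)\le\Psi(\xi)-\alpha\bigl(\ip C{\hX'}+c^T\hw'+\tr(\Lambda+\Lambda')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Regularity.} Since $p\ge\mu$, we have $\|R\|\le(12p^2)^{1/p}\le3/2$ for large $\mu$. Thus $\xi$ is regular and $N\succeq\frac23B$. By Lemma~\ref{le:basic} and $C\succeq-B$,
\[
N'\succeq(\tfrac23-8\alpha)B,\qquad \|s'-s\|_\infty\le13\alpha .
\]
Hence $\xi'$ is regular for large $\mu$, and then $\|s''-s\|_\infty\le13\alpha$ as well. In particular $v$, $v'$ and $v''$ agree entrywise within a factor $2$, and so do $b$ and $b'$.

\emph{The objective.} Let $G=N'-\tau_{k+1}C$. By \eqref{eq:inv},
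\[
\row(G)\le14\tau_kd+7\alpha b\le14\tau_{k+1}b' .
\]
It follows from \eqref{eq:NX} and Lemma~\ref{le:basic}(iii) that
\[
\tau_{k+1}\tr(P'CX')=h'-\tr(P'GX')\ge-56\tau_{k+1}h' .
\]
Also $\ip C{P'X'P'}\le\ip{B'}{P'X'P'}\le2h'$. Therefore
\begin{equation}\label{eq:obj}
\ip C{\hX'-X'}=\ip C{P'X'P'}-2\tr(P'CX')\le114h' .
\end{equation}

\emph{The second order terms.} Let
\[
\theta_t=\ip{A_t}{\hX'-\hX},\quad \omega_t=\frac{\hw'_t-\hw_t}{v_t},\quad
V=\sum_tv_t(\theta_t^2+\omega_t^2),\quad \bar h=h+h' .
\]
Then $|\theta_t|\le24$ and $|\omega_t|\le14$. We apply Lemma~\ref{le:smooth} at $\xi'$ to the increment
\[
\xi''-\xi'=\alpha\Bigl(\sum_tv_t\omega_tA_t+\Lambda+\Lambda',\ \theta,\ (\Lambda+\Lambda')\one/\tau_{k+1}\Bigr),
\]
and at $\xi$ to the auxiliary increment
\[
\zeta=\alpha\Bigl(\Lambda-\sum_tv_t\theta_tA_t,\ \omega,\ 0\Bigr).
\]
In the sense of that lemma, both have size $O(\mu\alpha)=O(1/(\mu p))$, so they are admissible for large $\mu$.

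The diagonal matrix $\Lambda+\Lambda'$ is supported on $\HH\cup\HH'$ and is at most $3\mu B'$. Since $x'_i\le6<x_i$ on $\HH\setminus\HH'$, we have $\sum_{i\in\HH\cup\HH'}b'_ix'_i\le2\bar h$. Using $\tau_{k+1}\ge\mu$, we obtain
\[
\|\Lambda\|_\xi^2+\|\Lambda+\Lambda'\|_{\xi'}^2=O(\mu^2\bar h),\qquad (x')^T(d''-d)=O(\alpha\bar h).
\]
The other terms are bounded by Lemma~\ref{le:basic}(iv), which we use at $\xi'$ after writing $v_t\omega_t=v'_t(v_t\omega_t/v'_t)$. Hence the error in each application of Lemma~\ref{le:smooth} is at most
\[
\mathcal E=O(p\alpha^2)(V+\mu^2\bar h)+O(\alpha\bar h)=O(\alpha)(V/\mu^2+\bar h).
\]
Let $g=(-X,w,0)$ and $g'=(-X',w',0)$. The states $\xi'$ and $\xi+\zeta$ have the same $d$, so Lemmas~\ref{le:convex} and \ref{le:smooth} give
\begin{align*}
\Psi(\xi'')&\le\Psi(\xi')+\ip{g'}{\xi''-\xi'}+\mathcal E,\\
\Psi(\xi')+\ip{g'}{\xi+\zeta-\xi'}&\le\Psi(\xi+\zeta)\le\Psi(\xi)+\ip g\zeta+\mathcal E .
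\end{align*}
Adding these inequalities yields
\begin{equation}\label{eq:two}
\Psi(\xi'')-\Psi(\xi)\le\ip{g'}{\xi''-\xi}+\ip{g-g'}{\zeta}+2\mathcal E .
\end{equation}

\emph{The first order terms.} By \eqref{eq:obj} and Lemma~\ref{le:basic}(i) and (iii),
\begin{align*}
\alpha^{-1}\ip{g'}{\xi''-\xi}
&=-\ip{C+\Lambda+\Lambda'}{X'}-\sum_t\hw'_t\ip{A_t}{X'}+\sum_tw'_t(\ip{A_t}{\hX'}-c_t)\\
&\le-\ip C{\hX'}-c^T\hw'-\ip{X'}{\Lambda+\Lambda'}+O(h'),\\
\alpha^{-1}\ip{g-g'}{\zeta}
&=\ip{X'-X}{\Lambda}-\sum_tv_t\theta_t\ip{A_t}{X'-X}-\sum_t\omega_t(w'_t-w_t)\\
&\le\ip{X'-X}{\Lambda}-V+O(\bar h).
\end{align*}
The terms containing $\Lambda$ or $\Lambda'$ add up to $-\ip X\Lambda-\ip{X'}{\Lambda'}$. By \eqref{eq:two} and Lemma~\ref{le:basic}(ii),
\[
\frac{\Psi(\xi'')-\Psi(\xi)}{\alpha}\le-\ip C{\hX'}-c^T\hw'-\tr(\Lambda+\Lambda')
-V-\frac{\mu\bar h}{4}+O\Bigl(\frac V{\mu^2}+\bar h\Bigr).
\]
For large $\mu$, the last three terms have a nonpositive sum. Step 3 leaves $N''$ and $b''$ unchanged and decreases every $v''_t$. This proves \eqref{eq:step}.

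\emph{The invariant.} Lemma~\ref{le:smooth} has given $N^+\succ O$, and clearly $d^+\ge d$. Since $\hw'_t\le14v''_t$,
\[
\row(N^+-\tau_{k+1}C)\le14\tau_kd+14\alpha\sum_tv''_ta_t+\alpha(\Lambda+\Lambda')\one
\le14\tau_kd+14\tau_{k+1}(d^+-d).
\]
The right side is at most $14\tau_{k+1}d^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\mu\ge12$ as in Lemma~\ref{le:step}. After scaling, $\tr D\le1$, $\gamma\le1/2$ and $\gamma\log(2mK)\le1$. The initial state satisfies \eqref{eq:inv}, $\one^Td\le3$ and $N\succeq4\Diag(d)\succeq2B$. Hence, initially,
\[
\Psi(\xi)\le2,\qquad \ip N{Z^*}\le\mu+3(\mu+4)\le5\mu .
\]

Suppose that Lemma~\ref{le:step} applied in each of the first $k\le K$ iterations, and let $\xi=(N,s,d)$ be the resulting state. The multipliers $\hw'_t$ and the diagonal matrices $\Lambda,\Lambda'$ are nonnegative. By Condition (I) and the updates of $N$ and $\beta$,
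\[
0\le\ip N{Z^*}\le k\alpha\varphi^*+\beta .
\]
Thus $\lb\le\varphi^*$. Each $\hX'$ is positive semidefinite, so $\bar Z\succeq O$, and \eqref{eq:penalty} gives the last claim in (i).

Summing \eqref{eq:step} over the $k$ iterations, we obtain
\[
\Psi(\xi)+k\alpha(\ip C{\bar Z}-\lb)\le5\mu+2 .
\]
The updates of $s$ give $s_t=k\alpha(\ip{A_t}{\bar Z}-c_t)-\log(m\tau_k/\tau_0)$. Since $s_t\le v_t\le\Psi(\xi)$ and $\tau_k/\tau_0\le2K$,
\[
k\alpha\,\gamma\nu(\bar Z)\le\gamma\log(2mK)+\gamma\Psi(\xi)\le1+\tfrac12\Psi(\xi).
\]
Adding the two inequalities yields
\begin{equation}\label{eq:final}
\tfrac12\Psi(\xi)+k\alpha(\ub-\lb)\le6\mu .
\end{equation}
If the algorithm continues, then $\ub>\lb$. Hence $\Psi(\xi)\le12\mu$, and Lemma~\ref{le:step} applies again. If it stops, then either $\ub\le\lb$ and (ii) is trivial, or $k=K$ and (ii) follows from \eqref{eq:final}.
\end{proof}

\section{Diagonal scaling of the objective}

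Every $D$ in Condition (III) satisfies $\tr D\ge\|C\|_{\infty\to1}$. By Grothendieck's factorization theorem this can be attained within a constant factor, and Tropp \cite{Tropp} computed such factorizations by eigenvalue optimization. We need a version that uses few eigenvalue decompositions.

\begin{lemma}\label{le:scale}
For $O\ne C\in\Sym^n$, a diagonal matrix $D$ with $-D\preceq C\preceq D$ and $\tr D\le32\|C\|_{\infty\to1}$ can be computed with $O(\log^2n)$ eigenvalue decompositions.
\end{lemma}

\begin{proof}
Let $p$ be the least even integer with $p\ge\log_2n$. For a diagonal matrix $B\succ O$, let
\[
M=B^{-1/2}CB^{-1/2},\qquad \phi=\|M\|_p\tr B,\qquad \pi_i=\frac{(M^p)_{ii}}{\tr M^p}.
\]
In this proof, $\HH=\{i:\pi_i>4B_{ii}/\tr B\}$ and $h=\sum_{i\in\HH}\pi_i$. Start with $B=I$. While $h>1/64$, multiply $B_{ii}$ by $1+1/p$ for every $i\in\HH$. On termination, output $D=\|M\|_pB$. Then $-D\preceq C\preceq D$ and $\tr D=\phi$.

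An update replaces $M$ by $T^{1/2}MT^{1/2}$, where $T$ is diagonal, $T_{ii}^p\le1/2$ on $\HH$, and $T_{ii}=1$ elsewhere. Let $\bar M=(M^2)^{1/2}$. By H\"older's inequality and \eqref{eq:LT},
\[
\tr(T^{1/2}MT^{1/2})^p\le\tr(T^{1/2}\bar MT^{1/2})^p\le\tr(M^pT^p)\le(1-h/2)\tr M^p .
\]
Meanwhile $\tr B$ grows by a factor at most $1+h/(4p)$. Thus $\log\phi$ decreases by at least $1/(256p)$. Initially $\phi\le n^2\|C\|_{\infty\to1}$, and always $\phi\ge\|C\|_{\infty\to1}$. Hence there are $O(p\log n)$ updates.

At termination, let $W=\bar M^{p/2}/(\tr M^p)^{1/2}$ and $W'=\operatorname{sign}(M)W$. The $i$th row of each has squared length $\pi_i$. By the power mean inequality,
\[
\ip{W'}{MW}=\frac{\tr\bar M^{p+1}}{\tr\bar M^p}\ge n^{-1/p}\|M\|_p\ge\tfrac12\|M\|_p .
\]
Setting the rows of $W$ and $W'$ indexed by $\HH$ to zero changes the left side by at most $2\sqrt h\,\|M\|\le\|M\|_p/4$. The remaining rows of $B^{-1/2}W$ and $B^{-1/2}W'$ have squared length at most $4/\tr B$. By \eqref{eq:Groth}, $\|M\|_p/4\le8\|C\|_{\infty\to1}/\tr B$, which is the required bound on $\phi$.
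\end{proof}

\section{Applications to DNN relaxations of combinatorial QOPs}

Let $q\ge2$. For a quadratic function $f$, consider the quadratic semi-assignment problem
\begin{equation}\label{eq:QSAP}
\min\Bigl\{f(u): u\in\{0,1\}^{rq},\ \sum_{a=1}^qu_{ia}=1\ (i=1,\dots,r)\Bigr\}.
\end{equation}
We call $i$ an item, $a$ a label, and a feasible $u$ an assignment. Let $\Delta$ be the maximum minus the minimum of $f$ over all assignments.

Let $n=1+rq$, and write $f(u)=\ip{Q^0}{xx^T}$ for $x=(1,u)$. Let $L$ be the subspace of $\Real^n$ defined by $\sum_ax_{ia}=x_0$ for all $i$. The DNN relaxation in \cite[Section 5]{KKT} minimizes $\ip{Q^0}X$ over DNN matrices $X$ with range in $L$, $X_{00}=1$ and $X_{0,ia}=X_{ia,ia}$. Since $X_{0,ia}=\sum_bX_{ia,ib}$, it can be written as
\begin{equation}\label{eq:DNN}
\eta=\min\left\{\ip{Q^0}X:
\begin{array}{l}
X\succeq O,\ \operatorname{range}X\subset L,\ X_{00}=1,\\
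X_{ia,ib}=0\ (a\ne b),\ \ip GX\ge0\ (G\in\GG)
\end{array}\right\},
\end{equation}
where $\GG\subset\Sym^n$ describes the inequalities $X_{ia,jb}\ge0$ for $i\ne j$.

We allow $\GG$ to contain finitely many further cuts. Let $X^\circ$ be the mean of $xx^T$ over all assignments. We assume that a number $\kappa\ge q^2$ is known such that
\begin{equation}\label{eq:kappa}
\one^T|G|\one\le1\quad\text{and}\quad\ip G{X^\circ}\ge1/\kappa\qquad(G\in\GG).
\end{equation}
The DNN relaxation itself satisfies this with $\kappa=q^2$. For $q=2$, each triangle inequality has coefficients of total absolute value at most $7$ and slack $1/4$ at $X^\circ$. All of them can therefore be added with $\kappa=28$. Let $m=2+rq(q-1)+|\GG|$.

\begin{theorem}\label{th:qsap}
Assume \eqref{eq:kappa}. For every $K\ge1$, one can compute a number $\lb\le\eta$ and a feasible solution $X$ of \eqref{eq:DNN} such that
\[
\ip{Q^0}X-\lb=O\!\left(\frac{q^3\kappa\,\Delta\,\log n\,\log(mK)}{K}\right),
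\]
using $2K+O(\log^2n)$ eigenvalue decompositions of order $n$. In particular, let $0<\epsilon\le1$. For the DNN relaxation with fixed $q$, and for $q=2$ with all triangle inequalities added, $O(\epsilon^{-1}\log n\log(n/\epsilon))$ eigenvalue decompositions give a bracket of width $\epsilon\Delta$.
\end{theorem}

\begin{proof}
\emph{Centering.} Using $X_{ia,ib}=0$ and $X_{ia,ia}=X_{0,ia}$, we first remove from the objective all products of two variables of the same item. For $x\in L$ we have $x_{ia}=x_0/q+\tilde x_{ia}$, where $\tilde x_{ia}=x_{ia}-\frac1q\sum_bx_{ib}$. Substitution turns the objective into $\bar fx_0^2+x^TCx$, where $x^TCx$ is a linear combination of the forms $x_0\tilde x_{ia}$ and $\tilde x_{ia}\tilde x_{jb}$ with $i\ne j$. Thus $\ip{Q^0}X=\bar f+\ip CX$ on the feasible set of \eqref{eq:DNN}. The entry $C_{00}$ and the diagonal blocks of $C$ vanish, and $\ip C{X^\circ}=0$. In particular $\bar f$ is the mean of $f$. If $C=O$, we return $\bar f$ and $X^\circ$, so assume $C\ne O$.

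Define $T$ by
\[
(Tz)_0=z_0,\qquad (Tz)_{ia}=\frac{z_0}q+z_{ia}-\frac1q\sum_bz_{ib}.
\]
It is a projection onto $L$, with $CT=C$ and $\row(T)\le2\cdot\one$.

\emph{The size of $C$.} Suppose that $z_0=1$ and $|z_{ia}|\le1/(2q)$. Then $Tz$ is nonnegative, so it is the mean of $(1,u)$ for a random assignment $u$ with independent labels. Since the diagonal blocks of $C$ vanish, $z^TCz=\mathbb Ef(u)-\bar f$, and hence $|z^TCz|\le\Delta$. The form $z^TCz$ is even in $z$ and affine in $z_0$, so this bound holds for all $|z_0|\le1$. Therefore $|z^TCz|\le4q^2\Delta$ on $[-1,1]^n$. Polarization gives $\|C\|_{\infty\to1}\le8q^2\Delta$, and Lemma~\ref{le:scale} provides $D$ with
\[
\tr D\le256\,q^2\Delta .
\]

\emph{Reduction to COP \eqref{eq:COP}.} Put $X=TZT^T$ with $Z\succeq O$, and impose the $m$ inequalities
\[
\pm\tfrac14X_{00}\le\pm\tfrac14,\qquad \pm\tfrac14X_{ia,ib}\le0\ \ (a<b),\qquad -\tfrac14\ip GX\le0\ \ (G\in\GG).
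\]
Each has a matrix $A_t=\frac14T^TM_tT$ with $\one^T|M_t|\one\le1$. Condition (II) holds with $a_t=\frac14|T|^T|M_t||T|\one$. Since $\ip CX=\ip CZ$, the resulting COP has value $\varphi^*=\eta-\bar f$. An optimal solution of \eqref{eq:DNN} is also optimal for this COP, and it satisfies Condition (I).

\emph{An exact penalty parameter.} Let $Z\succeq O$, $X=TZT^T$ and $\nu=\nu(Z)$. With $e_{ia}$ denoting coordinate vectors, define
\[
E=\sum_i\sum_{a<b}X_{ia,ib}(e_{ia}-e_{ib})(e_{ia}-e_{ib})^T,\qquad Y=X+E+4q\kappa\nu X^\circ .
\]
Then $Y$ has range in $L$, and $Y_{ia,ib}=0$ for $a\ne b$. The covariance matrix of a uniformly random assignment is block diagonal with blocks $(qI-J)/q^2$. Since $|X_{ia,ib}|\le4\nu$, it follows that $E\succeq-4q^2\nu X^\circ$, and so $Y\succeq O$. The entries of $E$ are at most $4(q-1)\nu$ in absolute value. Thus $\ip G{X+E}\ge-4q\nu$, and \eqref{eq:kappa} gives $\ip GY\ge0$. Moreover,
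\[
1\le Y_{00}\le1+8q\kappa\nu,\qquad \ip CY=\ip CZ .
\]
Hence $\widetilde X=Y/Y_{00}$ is feasible for \eqref{eq:DNN}. Since $\ip C{\widetilde X}\ge-\tr D$,
\[
\varphi^*\le\ip C{\widetilde X}=\ip CZ-(Y_{00}-1)\ip C{\widetilde X}\le\ip CZ+8q\kappa(\tr D)\,\nu(Z).
\]

Run Algorithm~\ref{alg} with $\gamma=8q\kappa\tr D$, apply this construction to $\bar Z$, and add $\bar f$ to the lower bound. The assertions follow from Theorem~\ref{th:main}.
\end{proof}

For the DNN relaxation without further cuts, an iteration consists of two eigenvalue decompositions, a bounded number of matrix products and $O(n^2)$ other operations. The storage is $O(n^2)$.

\section{Lower bounds on the number of iterations}

\subsection{A class of methods}

Consider \eqref{eq:QSAP} with $f(u)=u^TFu$. Let $\Pi$ be the block diagonal matrix with a $q\times q$ block of ones for each item.

\begin{definition}\label{def:rounds}
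A \emph{$K$-round method} keeps a list of real $rq\times rq$ matrices, initially $I,J,\Pi,F$. Each of its $K$ rounds has two steps.
\begin{description}
\item[(a)] Append finitely many noncommutative polynomials in the listed matrices and their transposes.
\item[(b)] Append finitely many matrices with entries $\psi(M^1_{jl},M^2_{jl},\dots)$, where $M^1,M^2,\dots$ are the listed matrices and $\psi$ is an arbitrary real function.
\end{description}
The polynomials, the functions $\psi$ and the final numerical output are arbitrary deterministic functions of the traces of all products of listed matrices and their transposes.
\end{definition}

The traces determine inner products, norms and eigenvalues. By interpolation, step (a) includes inversion, projection onto the positive semidefinite cone, and every other spectral function of a symmetric matrix. Any number of these may be performed in one round. The largest entry of a matrix is determined by the power sums of its entries, which are available after step (b). A vector $z$ is stored as $z\one^T$, and bordered or block matrices are stored through their blocks.

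Projection onto the polyhedral cone of \cite[Section 5]{KKT} averages and truncates entries. Hence an APG iteration of the methods in \cite{AKKT,KKT} takes a bounded number of rounds, provided that the starting matrices are formed from the data. The same is true of the iterations used in Theorem~\ref{th:qsap}. The definition excludes random starting matrices, operations that depend on the order of the variables, and factorization of the Schur complement matrix in an interior-point method.

\subsection{Quadratic semi-assignment problems}

A \emph{diamond} is the complete graph on four vertices with one edge removed, and its \emph{tips} are the two nonadjacent vertices. Arrange $2\ell$ diamonds in a row, and join the right tip of each to the left tip of the next by a \emph{bridge}. Attach a half-edge to each of the two remaining tips, which we call the \emph{ends}. The graph is simple, and each of its $r=8\ell$ vertices meets three edges or half-edges.

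The vertices are the items. The $q=4$ labels of a vertex $i$ are the sign vectors $a=(a_e)_{e\ni i}$ with product $1$. The four functions $1$ and $a_e$ $(e\ni i)$ form an orthogonal basis of the functions of $a$. Put $\varepsilon_e=1$ on every edge except the middle bridge $e^*$, where $\varepsilon_{e^*}=\pm1$. The two signs give matrices $F^\pm$ with
\[
F^\pm_{ia,jb}=\frac{1-\varepsilon_ea_eb_e}{4}\quad\text{for an edge }e=ij,\qquad
F^\pm_{ia,ia}=\frac{1-a_e}{2}\quad\text{for a half-edge }e\ni i,
\]
and all other entries zero. The objective counts the edges with $a_eb_e\ne\varepsilon_e$ and the half-edges with $a_e=-1$. Thus $\Delta\le12\ell+1$. Let $\eta^\pm$ be the DNN bounds.

\begin{theorem}\label{th:lower}
Let $K\ge1$ and $\ell=\lceil(K+2)/3\rceil$. Then $\eta^+=0$ and $\eta^-\ge1/2$, but every $K$-round method gives the same output for $F^+$ and $F^-$. Consequently, a $K$-round method that always returns a valid bracket returns one of width at least $\Delta/(8K+34)$ on these instances, which have $32\ell$ variables.
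\end{theorem}

We need two lemmas. For the instance $F^-$ and a matrix $X$, define
\[
\delta_i=\sum_{a\ne b}|X_{ia,ib}|,\qquad
\delta_e=\sum_{a_eb_e\ne\varepsilon_e}|X_{ia,jb}|\quad(e=ij).
\]
For a half-edge $e\ni i$, let $\delta_e=\sum_{a_e=-1}|X_{0,ia}|$. Let $\delta(X)$ be the sum of all these numbers. If $X$ is feasible for the DNN relaxation, then $\delta(X)$ is its objective value.

\begin{lemma}\label{le:gap}
If $X\succeq O$ has range in $L$ and $X_{00}=1$, then $\delta(X)\ge1/2$.
\end{lemma}

\begin{proof}
Write $X$ as the Gram matrix of vectors $y_0,y_{ia}$, so that $\sum_ay_{ia}=y_0$. Let $z_{i,e}=\sum_aa_ey_{ia}$ and $m_{i,e}=\ip{z_{i,e}}{y_0}$. We use the following observation repeatedly. For an edge $e=ij$, suppose that two $\pm1$-valued functions of $(a,b)$ agree whenever $a_eb_e=\varepsilon_e$. Then their sums against $X_{ia,jb}$ differ by at most $2\delta_e$. The same holds for $i=j$, with the bound $2\delta_i$, if the functions agree whenever $a=b$.

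Let $i$ be a tip of a diamond, with outer edge or half-edge $e$ and inner edges $g=ij$ and $g'=ij'$. Since $a_ga_{g'}=a_e$, the numbers
\[
\ip{z_{i,g}}{z_{i,g'}},\qquad \ip{z_{j,g}}{z_{i,g'}},\qquad \ip{z_{i,g}}{z_{j',g'}}
\]
differ from $m_{i,e}$ by at most $2\delta_i$, $2\delta_g$ and $2\delta_{g'}$, respectively. The observation also gives $\|z_{j,g}-z_{i,g}\|^2\le2\delta_i+2\delta_j+4\delta_g$, and likewise for $g'$. Expand $\ip{z_{j,g}-z_{i,g}}{z_{j',g'}-z_{i,g'}}$, and bound its absolute value by half the sum of the two squared lengths. This yields
\[
|\ip{z_{j,g}}{z_{j',g'}}-m_{i,e}|\le4(\delta_i+\delta_g+\delta_{g'})+\delta_j+\delta_{j'} .
\]
The same estimate holds at the other tip. The two inner products so obtained are sums against $X_{ja,j'b}$ of functions that agree whenever $a$ and $b$ agree on the edge $jj'$. They therefore differ by at most $2\delta_{jj'}$. Hence the values $m_{i,e}$ at the two tips differ by at most four times the sum of the $\delta$'s of the diamond.

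For a bridge $e=ij$ we have $|m_{i,e}-\varepsilon_em_{j,e}|\le2\delta_e$, and for a half-edge we have $|m_{i,e}-1|\le2\delta_e$. Exactly one bridge has $\varepsilon_e=-1$. Summing along the row gives $2\le4\delta(X)$.
\end{proof}

Let $\chi_{i,e}\in\Real^{4r}$ have entry $a_e$ at each position $ia$, and zeros at all other items. Call an edge \emph{$k$-far} if both its endpoints are at distance more than $k$ from both ends. Let $\MM_k$ be the set of matrices $M$ such that $M$ and $M^T$ map $\operatorname{span}\{\chi_{i,e},\chi_{j,e}\}$ into itself for every $k$-far edge $e=ij$. This set is an algebra closed under transposition, and $\MM_k\subset\MM_{k+1}$. Fix an endpoint $i^*$ of $e^*$, and let $U$ be the reflection $I-\frac12\chi_{i^*,e^*}\chi_{i^*,e^*}^T$.

\begin{lemma}\label{le:local}
Let $M=\psi(M^1,M^2,\dots)$ be an entrywise function of matrices in $\MM_k$. Then $M\in\MM_{k+1}$. If $e^*$ is $(k+1)$-far, then also $UMU=\psi(UM^1U,UM^2U,\dots)$.
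\end{lemma}

\begin{proof}
Let $e=ij$ be $(k+1)$-far. Then all edges at $i$ and $j$ are $k$-far. For $W\in\MM_k$ and an item $l$, expand
\[
W_{lb,ia}=\phi_0(b)+\sum_{g\ni i}\phi_g(b)\,a_g .
\]
Here $4\phi_g$ is the part of $W\chi_{i,g}$ at item $l$. It is a multiple of $b_g$ if $l\in g$, and zero otherwise. If $l\in\{i,j\}$, then $\phi_0$ is constant, because the entries of $W^T\chi_{l,g}$ at item $i$ sum to zero for every $g\ni l$. Since the graph is simple, $W_{lb,ia}$ is
\begin{itemize}
\item a function of $(a_gb_g)_{g\ni i}$ if $l=i$;
\item a function of $a_eb_e$ if $l=j$;
\item a function of $b$ and $a_g$ if $g=il$ is an edge other than $e$;
\item a function of $b$ in all other cases.
\end{itemize}
Entrywise functions preserve these four forms, so $M$ has them too. Summing against $a_e$, we see that $M\chi_{i,e}$ is a multiple of $b_e$ at items $i$ and $j$, and zero elsewhere. The argument also applies with $i$ and $j$ exchanged, and to $M^T$. Thus $M\in\MM_{k+1}$.

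Now take $e=e^*$. For each of $M,M^1,M^2,\dots$, conjugation by $U$ only negates the coefficients of $\chi_{i,e}\chi_{j,e}^T$ and $\chi_{j,e}\chi_{i,e}^T$. The blocks $(i,j)$ and $(j,i)$ are functions of $a_eb_e$, and conjugation exchanges their values at $a_eb_e=1$ and $a_eb_e=-1$. This operation commutes with $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The matrix $F^+$ is nonnegative, and the assignment with all signs equal to $1$ has cost zero. Hence $\eta^+=0$. Lemma~\ref{le:gap} gives $\eta^-\ge1/2$.

For a $0$-far edge $e=ij$, we have $J\chi_{i,e}=\Pi\chi_{i,e}=0$ and $F^\pm\chi_{i,e}=-\varepsilon_e\chi_{j,e}$. Thus both initial lists lie in $\MM_0$, and conjugation by $U$ maps the list for $F^+$ to the list for $F^-$.

Suppose that after $k<K$ rounds the lists lie in $\MM_k$ and are still related in this way. All traces agree, so the method makes the same choices in both runs. Step (a) preserves both properties. The endpoints of $e^*$ are at distance at least $3\ell-1>K$ from the ends, so $e^*$ is $(k+1)$-far. By Lemma~\ref{le:local}, after step (b) the lists lie in $\MM_{k+1}$ and are again conjugate under $U$. By induction the two outputs coincide.

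A bracket that is valid for both instances has width at least $1/2$, while $\Delta\le12\ell+1\le4K+17$.
\end{proof}

\subsection{Binary QOPs and quadratic assignment problems}

Keep $K$, $\ell$ and the initial lists of Theorem~\ref{th:lower}, and let $A^\pm=F^\pm+\Pi-I$. These matrices define the unconstrained binary QOPs
\begin{equation}\label{eq:BQOP}
\min\Bigl\{u^TA^\pm u+\sum_i\Bigl(1-\sum_au_{ia}\Bigr)^2: u\in\{0,1\}^{4r}\Bigr\}.
\end{equation}
They also define quadratic assignment problems (QAPs) of size $4r$. The flow matrix is $A^\pm$, and the distance matrix has ones in its leading $r\times r$ block and zeros elsewhere. The matrices of the QAP relaxation are stored through their blocks, indexed by pairs of locations. We use the DNN relaxations of \cite[Section 6]{KKT}.

\begin{corollary}\label{co:lower}
\mbox{}
\begin{description}
\item[(i)] A $K$-round method that returns valid brackets for the DNN bounds of \eqref{eq:BQOP} returns a bracket of width $\Omega(\Delta/K^2)$, where $\Delta$ is the range of the objective of \eqref{eq:BQOP}.
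\item[(ii)] No $K$-round method decides correctly, for both of the above QAPs of size $32\ell$, whether the DNN bound is zero or positive.
\end{description}
\end{corollary}

\begin{proof}
For the sign $+$, both DNN bounds are zero. By Theorem~\ref{th:lower}, it remains to estimate them for the sign $-$.

(i) Take a feasible solution with objective value $\zeta$. Let $X$ be its principal submatrix without the slack variables, with Gram vectors $y_0,y_{ia}$. These have length at most $1$. With $z_i=y_0-\sum_ay_{ia}$, we have $\zeta=\delta(X)+\sum_i\|z_i\|^2$. The vectors $y_0$ and $y_{ia}+z_i/4$ have a Gram matrix to which Lemma~\ref{le:gap} applies. Since the graph has bounded degree,
\[
\tfrac12\le\delta(X)+O\Bigl(\sum_i\|z_i\|\Bigr)\le\zeta+O(\sqrt{\ell\zeta}).
\]
Hence $\zeta=\Omega(1/\ell)$, while $\Delta=O(\ell)$.

(ii) The feasible set is compact, so it suffices to exclude a solution of value zero. Take the Gram vectors of such a solution. Those of any one facility, or of any one location, are mutually orthogonal and sum to $y_0$. Let $y_{ia}$ be the sum of the vectors that place facility $ia$ in one of the first $r$ locations. Then $\|y_{ia}\|^2=\ip{y_{ia}}{y_0}$ and $\sum_{i,a}y_{ia}=ry_0$. For the Gram matrix $X$ of $y_0$ and the $y_{ia}$, the objective value is $\delta(X)$, so $\delta(X)=0$. Therefore
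\[
\sum_i\Bigl\|y_0-\sum_ay_{ia}\Bigr\|^2=r-\sum_{i,a}\ip{y_{ia}}{y_0}=0 .
\]
Thus $X$ has range in $L$, which contradicts Lemma~\ref{le:gap}.
\end{proof}

\section{Concluding remarks}

A bound on the diagonal of an optimal solution can replace the trace bound in a bracketing method, at the cost of logarithmic factors. For semi-assignment problems with a fixed number of labels, this gives a rate close to $1/K$ with only polylogarithmic dependence on the dimension. With four labels, no method in the class of Definition~\ref{def:rounds} improves on the rate $1/K$ in the worst case.

Three questions remain. For unconstrained binary QOPs, our bounds place the exponent of $1/\epsilon$ between $1/2$ and $1$. For QAPs, and for moment relaxations of polynomial problems in binary variables, Theorem~\ref{th:main} applies, but we have not proved dimension-independent bounds on $\gamma$ and $\tr D$ relative to the range of the objective. Finally, the constant $\mu$ obtained from the proof is large, and we have made no numerical experiments. A practical implementation would need an adaptive step size, for which the computable inequality \eqref{eq:step} is a natural acceptance test.

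\end{document}
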